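\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{process}{Process}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Gnp}{\mathcal{G}(n,d/n)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{On the Adversarial Threshold for Adaptable $k$-Colorability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For adaptable $2$-colorability of the random graph $\Gnp$, an adversarial edge coloring has half the threshold of a random edge coloring. We show that this advantage almost disappears when there are many colors. For every sufficiently large fixed $k$, we locate the adversarial threshold at $d=2k(k-1)\ln k+\mathcal{O}(k)$. It follows that for every sufficiently large constant $d$, the adaptable chromatic number of $\Gnp$ is with high probability one of two explicit consecutive integers, and that it is a single explicit integer for all $d$ outside a set of density zero. To prove colorability, we first use a second moment argument, valid for all edge colorings simultaneously, to color almost all of the vertices. We then color the remaining vertices by an entropy compression argument. The matching bound comes from an adversary who uses all colors almost equally often at each vertex.
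\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph and let $c:E\to[k]=\{1,\dots,k\}$ be an edge coloring, which need not be proper. A vertex coloring $\sigma:V\to[k]$ \emph{violates} the edge $uv$ if $\sigma_u=\sigma_v=c(uv)$, and it is \emph{adapted} to $c$ if it violates no edge. The \emph{adaptable chromatic number} $\chi_a(G)$ is the least $k$ such that every $c:E\to[k]$ has an adapted vertex coloring. If $k$ has this property then so does $k+1$, since the last color can be left unused on the vertices.

Let $\Gnp$ be the random graph on $V=[n]$ in which each pair is an edge independently with probability $d/n$. Throughout, $d$ and $k$ are constants, and an event holds \emph{with high probability (w.h.p.)} if its probability tends to $1$ as $n\to\infty$. There are two natural ways to color the edges of $\Gnp$. In the \emph{random model} the colors are independent and uniform. In the \emph{adversarial model} they are chosen after seeing the graph, so that we are asking whether $\chi_a(\Gnp)\le k$.

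Snow \cite{Snow} showed that for $k=2$ the threshold is $d=2$ in the random model and $d=1$ in the adversarial model. Does this factor of two persist with more colors? If not, where is the adversarial threshold? We answer both questions for large $k$.

\subsection{Related Work}

\subsubsection*{Adaptable Coloring}

Hell and Zhu \cite{HZ} introduced $\chi_a$ and characterized the graphs with $\chi_a\le2$. The adversarial threshold for two colors is deduced in \cite{Snow} from this characterization. For graphs of maximum degree $\Delta$, Molloy and Thron \cite{MT} proved $\chi_a\le(1+o(1))\sqrt\Delta$. Aliaj and Molloy \cite{AM} improved this to $(2\sqrt2+o(1))\sqrt{\Delta/\ln\Delta}$ when there are no cycles of length three or four. In the other direction, Molloy \cite{Molloy} proved $\chi_a\ge(1+o(1))\sqrt{\chi}$.

After setting aside the vertices of atypically large degree and those on short cycles, the bound of \cite{AM} gives $\chi_a(\Gnp)\le k$ w.h.p.\ for $d\le(\frac14-o_k(1))k^2\ln k$. This is the best earlier bound that we are aware of. On the other hand, the expected number of adapted colorings in the random model is at most $\exp(n\ln k-dn/(2k^2)+\mathcal O(1))$. So in both models colorability fails w.h.p.\ once
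\begin{equation}\label{eq:firstmoment}
d>2k^2\ln k .
\end{equation}
These two bounds on $d$ differ by a factor of eight.

\subsubsection*{Thresholds and Adversaries}

Achlioptas and Naor \cite{AN} determined the ordinary chromatic number of $\Gnp$ up to two values, and Coja-Oghlan and Vilenchik \cite{CV} determined it exactly for a set of $d$ of density one. Both use the second moment method. That method does not directly apply when the constraints are chosen after the graph is seen, since there are exponentially many choices to rule out. For list coloring, where the adversary chooses the lists, Wang and Zeng \cite{WZ} recently proved that the choice number of $\mathcal G(n,p)$ is asymptotic to its chromatic number whenever $np\to\infty$.

The closest question to ours is adversarial satisfiability, where the adversary chooses the signs in a random formula. Using the non-rigorous cavity method, Castellana and Zdeborov\'a \cite{CZ} concluded that the best strategy is very close to balancing the signs at each variable. Our results confirm the analogous picture for adaptable coloring with many colors, up to an error of $\mathcal O(k)$ in the degree.

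\subsection{Results}

Let $d_k=2k(k-1)\ln k$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every sufficiently large fixed $k$ and every constant $d>0$:
\begin{enumerate}[label=\alph*.]
\item If $d\le d_k-125k$, then w.h.p.\ $\chi_a(\Gnp)\le k$.
\item If $d\ge d_k+20k$, then w.h.p.\ $\chi_a(\Gnp)>k$.
\end{enumerate}
\end{theorem}

By \eqref{eq:firstmoment}, the adversary therefore gains a factor of at most $1+(1+o_k(1))/k$ over a random edge coloring. Since $d_{k+1}-d_k\sim4k\ln k$, the gaps left by Theorem~\ref{thm:main} are disjoint for large $k$ and their union has density zero. This gives the analog of \cite{AN,CV} for $\chi_a$.

\begin{corollary}\label{cor:values}
Let $d$ be a sufficiently large constant and let $k$ be the least integer with $d<d_k+20k$, so that $k=(1+o_d(1))\sqrt{d/\ln d}$. Then w.h.p.\ $\chi_a(\Gnp)\in\{k,k+1\}$. If $d\le d_k-125k$, which holds for all $d$ outside a set of density zero, then w.h.p.\ $\chi_a(\Gnp)=k$.
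\end{corollary}

We have not optimized the constants $125$ and $20$. We do not treat small $k$ or growing $d$, and we do not show that there is a single critical value of $d$ inside each gap.

The proof of part (a) has three steps. In Section~\ref{sec:admissible} we give each vertex a distribution on the colors and state a local condition on the edge coloring, called admissibility, which plays the role of a second moment bound. The edge weights that we use follow the balancing idea of Achlioptas and Peres \cite{AP}. Our choice of distributions refines the removal of overloaded colors in \cite{MT,AM}.

In Section~\ref{sec:almost} we show that all but a superexponentially small number of admissible edge-colored graphs, relative to all graphs, have an almost adapted coloring. This is enough for a union bound over the adversary. We plant a coloring and add edges in a bounded number of rounds, steering the graph towards a supposed large family of counterexamples. The analysis studies the posterior distribution of the planted coloring, in the spirit of \cite{CKPZ}.

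In Section~\ref{sec:sub} we remove the remaining violations without using an extra color. We try to repair them one at a time, and show that if this never ends then the graph has an improbably short description. This is an entropy compression argument in the sense of Moser \cite{Moser}, where the object compressed is the random graph itself.

Part (b) is proved in Section~\ref{sec:super}, by a first moment calculation for balanced edge colorings together with a theorem of Schrijver \cite{Schrijver}.

\section{Probability Preliminaries}

\subsection{Notation}

We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, with natural logarithms. We write $\kl(s\|a)$ for the relative entropy between Bernoulli laws of means $s$ and $a$. For a finite-valued random variable $\cF$, the quantities $H(\cdot\mid\cF)$ and $I(\cdot\,;\cdot\mid\cF)$ are averaged over $\cF$ as usual. In contrast, $\E_\cF$, $H_\cF$ and $I_\cF$ are computed under the conditional law, and so are functions of $\cF$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Products of vectors are taken coordinatewise. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

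\subsection{Inequalities}

We often use the variational inequality
\begin{equation}\label{eq:DV}
\E_\mu\ln g\le D(\mu\|\nu)+\ln\E_\nu g\qquad(g\ge0),
\end{equation}
which is tight for $g=d\mu/d\nu$. We also need the following form of the pinning lemma.

\begin{lemma}[\cite{Montanari,RT}]\label{lem:pin}
Let $\cA$ be a finite set, let $X\in\cA^V$ and $\cF$ be random variables, and let $\ell\ge1$ be an integer. There is a set $S\subseteq V$ with $|S|<\ell$ such that $n^{-2}\sum_{u,v}I(X_u;X_v\mid\cF,X_S)\le(\ln|\cA|)/\ell$.
\end{lemma}

\begin{proof}
Take independent uniform vertices $v,u_1,\dots,u_\ell$. By the chain rule, the terms $I(X_{u_j};X_v\mid\cF,X_{u_1},\dots,X_{u_{j-1}})$ sum to at most $\ln|\cA|$. Now average.
\end{proof}

For two laws $\mu,\nu$ of finite multisets, let $\operatorname{dist}(\mu,\nu)$ be the minimum of $\E|Y\triangle Y'|$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$. The next lemma is a version of Marton's transportation inequality \cite{Marton}. We defer its proof to Appendix~\ref{app:tools}.

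\begin{lemma}\label{lem:transport}
Let $\nu$ be the law of the multiset of $M$ independent samples from a distribution on a finite set, or of a Poisson process on that set with total intensity at most $M$. For every finitely supported $\mu$ and $0<t\le1$,
\[
\operatorname{dist}(\mu,\nu)\le3tM+\frac{D(\mu\|\nu)+2}{t}+\sqrt M+1 .
\]
\end{lemma}

\subsection{An Entropy Bound}

The following lemma is a variant of the edge-vertex entropy inequality for random regular graphs \cite{Bowen,BS}. It only requires the graph to have nearly as much entropy as a random one. A \emph{labeled edge} is a pair of vertices together with a label from a fixed finite set.

\begin{lemma}\label{lem:bethe}
Let $F$ be a random set of $\mathcal O(n)$ labeled edges such that $\P[F=F_0]\le n^{-|F_0|}$ for every $F_0$. Let $\cK$ be a finite-valued random variable that determines $F$. Let $\cA$ be a fixed finite set and suppose that $X\in\cA^V$ satisfies $\sum_{u,v}I(X_u;X_v\mid\cK)=o(n^2)$. Then
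\[
H(X\mid\cK)\le\E\Big[\sum_vH_\cK(X_v)-\sum_{uv\in F}I_\cK(X_u;X_v)\Big]+o(n).
\]
\end{lemma}

\begin{proof}
Fix $\alpha>0$. By the tightness of \eqref{eq:DV} and compactness, there is a finite family $\mathcal T$ of positive functions on $\cA^2$ with the following property. For every law $\mu$ on $\cA^2$, with marginals $\mu_1,\mu_2$, some $g\in\mathcal T$ makes $\E_\mu\ln g-\ln\E_{\mu_1\otimes\mu_2}g$ at least the mutual information of $\mu$ minus $\alpha$.

Let $\mu_v$ be the law of $X_v$ given $\cK$. Again by compactness, we can round each $\mu_v$ to a law $\nu_v$ from a fixed finite list so that $\mu_v\le e^\alpha\nu_v$ and $\E_{\nu_u\otimes\nu_v}g\le e^\alpha\E_{\mu_u\otimes\mu_v}g$ for all $u,v$ and $g\in\mathcal T$. Write $\nu=(\nu_v)_v$, and note that $H(\nu)=\mathcal O_\alpha(n)$.

Fix an integer $s$, and let $\bar X=(X^1,\dots,X^s)$ consist of copies of $X$ that are independent given $\cK$. For $u<v$ put
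\[
\psi(uv)=\sum_{g\in\mathcal T}\prod_{l=1}^s\frac{g(X^l_u,X^l_v)}{\E_{\nu_u\otimes\nu_v}g},\qquad \Psi=\frac1{n^2}\sum_{u<v}\psi(uv).
\]
Keeping only the best $g$ gives $\E_\cK\ln\psi(uv)\ge s(I_\cK(X_u;X_v)-2\alpha)$. By the hypothesis on $X$ and Pinsker's inequality, $\E\Psi\le|\mathcal T|e^{2\alpha s}+o(1)$.

The weights $\prod_{e\in F_0}\psi(e)/(n\Psi)$ are determined by $(\nu,\bar X)$, and their sum over all sets $F_0$ of labeled edges is $e^{\mathcal O(n)}$. Hence
\[
H(F\mid\nu,\bar X)\le\mathcal O(n)+\E\sum_{e\in F}\ln\frac{n\Psi}{\psi(e)} .
\]
We also have $H(F)\ge\E|F|\ln n$ and $\E[|F|\ln\Psi]\le\mathcal O(n)\ln(1+\E\Psi)$. Therefore
\[
I(F;\nu,\bar X)\ge s\,\E\sum_{uv\in F}I_\cK(X_u;X_v)-\mathcal O(\alpha sn)-\mathcal O_\alpha(n).
\]
On the other hand, $H(X_v\mid\nu)\le-\E\ln\nu_v(X_v)\le H(X_v\mid\cK)+\alpha$, so
\[
I(F;\nu,\bar X)\le I(\cK;\nu,\bar X)\le H(\nu)+s\Big(\sum_vH(X_v\mid\cK)+\alpha n-H(X\mid\cK)\Big).
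\]
Compare the two bounds and divide by $sn$. Let $n\to\infty$, then $s\to\infty$, and then $\alpha\to0$.
\end{proof}

\subsection{Random Matchings}

For a symmetric nonnegative matrix $a$ with zero diagonal, let $\Xi(a)=\sum_Y\prod_{uv\in Y}a_{uv}$, where $Y$ ranges over all matchings on $V$. The next lemma follows from the standard recursion for $\Xi$ \cite{HL}, and is proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:matching}
Let $a$ be such a matrix with entries at most $\delta/n$, where $\delta\le1/2$.
\begin{enumerate}[label=\alph*.]
\item $\ln\Xi(a)\ge(1-2\delta)\sum_{u<v}a_{uv}$.
\item There is a vector $p\in[0,1]^V$, depending only on $a$, such that for every other such matrix $a'$ with entries at most $1/(2n)$,
\[
|\ln\Xi(a')-\ln\Xi(a)|\le\tfrac12|p^{T}(a'-a)p|+3\|(a'-a)p\|^2+\mathcal O(1),
\]
with an absolute implied constant.
\end{enumerate}
\end{lemma}

\section{Admissible Edge Colorings}\label{sec:admissible}

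From now on $k$ is sufficiently large. Fix a finite set $\cQ$ of probability distributions on $[k]$, all of whose entries are at most $2/k$. A \emph{profile} is a vector $q=(q_v)\in\cQ^V$. In this section and the next, we only consider vertex colorings with $q_v(\sigma_v)>0$ for all $v$. Put
\[
\gamma=\frac{60}{k\ln k},\qquad\Gamma(a)=\frac{2(1-a)}{a}\ln\frac1a,\qquad\Gamma(0)=\infty .
\]
One should think of $\Gamma(a)$ as the number of edges of a color that a vertex can tolerate if it takes that color with probability $a$. Note that $k\Gamma(1/k)=d_k$.

\begin{definition}\label{def:adm}
An edge-colored graph on $V$ is $q$-admissible if there are positive weights $(w_v)$ such that, for every vertex $v$ and color $i$,
\[
1+\sum_{u:\,c(uv)=i}\frac{w_u}{w_v}\le(1-\gamma)\,\Gamma(q_v(i)).
\]
An edge-colored multigraph is nearly $q$-admissible if it is the union of a $q$-admissible graph and a matching.
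\end{definition}

Define vectors $\zeta^i(\sigma)\in[-1,1]^V$ and, for an edge $e=uv$ of color $i$, a weight $W_e(\sigma)\in[0,2]$ by
\[
\zeta^i_v(\sigma)=\frac{\mathbf 1[\sigma_v=i]-q_v(i)}{1-q_v(i)},\qquad W_e(\sigma)=1-\zeta^i_u(\sigma)\zeta^i_v(\sigma).
\]
Then $W_e(\sigma)=0$ exactly when $\sigma$ violates $e$. Let $J_e=J(q_u(i),q_v(i))$, where
\begin{equation}\label{eq:J}
J(a,b)=(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b)=\int_0^a\!\!\int_0^b\frac{dy\,dx}{1-x-y}.
\end{equation}
On colorings that do not violate $e$, the pair $(\zeta_u^i,\zeta_v^i)$ takes at most three values, and $\ln W_e$ is an affine function of it. Evaluating the constant term shows that if a random $\sigma$ never violates $e$, then
\begin{equation}\label{eq:lnW}
\E\ln W_e(\sigma)=J_e+\mathcal O\big(|\E\zeta^i_u(\sigma)|+|\E\zeta^i_v(\sigma)|\big).
\end{equation}

The following lemma is our only use of admissibility. It says that correlation between two adapted colorings costs more entropy at the vertices than it recovers along the edges. The proof is a calculation, which we defer to Appendix~\ref{app:local}.

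\begin{lemma}\label{lem:local}
For all $\alpha,L>0$ there is $C=C(\alpha,L,\cQ)$ such that the following holds. Let $F$ be nearly $q$-admissible with maximum degree at most $L$. Let $(\sigma,\tau)$ be a random pair of colorings adapted to $F$, and write $X_v=(\sigma_v,\tau_v)$. Then
\begin{multline*}
\sum_v\big(2H(q_v)-H(X_v)\big)-\sum_{e=uv\in F}\big(2J_e-I(X_u;X_v)\big)\\
\ge\frac\gamma2\sum_i\|\E[\zeta^i(\sigma)\zeta^i(\tau)]\|^2-\alpha n-C\sum_i\big(\|\E\zeta^i(\sigma)\|^2+\|\E\zeta^i(\tau)\|^2\big).
\end{multline*}
\end{lemma}

\section{Coloring Almost All Vertices}\label{sec:almost}

Call an edge-colored graph on $V$ \emph{$(q,\epsilon)$-colorable} if there is a coloring $\sigma$, with $q_v(\sigma_v)>0$ for all $v$, and a set of at most $\epsilon n$ vertices that meets every violated edge. The goal of this section is the following theorem.

\begin{theorem}\label{thm:almost}
Fix a sufficiently large $k$, a set $\cQ$ as above, and $d,\epsilon>0$. W.h.p., for every profile $q$, every $q$-admissible edge-colored spanning subgraph of $\Gnp$ with at least $n$ edges is $(q,\epsilon)$-colorable.
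\end{theorem}

\subsection{A Planting Process}

Let $\Omega=\binom V2\times[k]$ be the set of colored edges. Given nonnegative \emph{activities} $a=(a_e)_{e\in\Omega}$, let $\mu_a$ be the law on colored matchings $Y\subseteq\Omega$ that is proportional to $\prod_{e\in Y}a_e$. Let $a^i$ be the matrix of activities of color $i$. The normalizing constant of $\mu_a$ is $\Xi(\sum_ia^i)$, which we abbreviate to $\Xi(a)$.

\begin{process}[Plant]
Sample the colors $\sigma_v\sim q_v$ independently, and let the history $\cF_0$ be trivial. In round $j=0,1,\dots$:
\begin{enumerate}
\item Choose activities $a$, as a function of $\cF_j$, such that the entries of $\sum_ia^i$ are at most $\delta/n$.
\item Sample a colored matching $Y_j$ from $\mu_{aW(\sigma)}$, where $(aW(\sigma))_e=a_eW_e(\sigma)$.
\item Let $\cF_{j+1}$ consist of $\cF_j$, $Y_j$, and possibly further finite-valued data that is independent of $\sigma$ given $(\cF_j,Y_j)$.
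\end{enumerate}
\end{process}

Let $F_j$ be the multigraph formed by $Y_0,\dots,Y_{j-1}$. By construction, $\sigma$ is adapted to $F_j$. We show that an observer who sees only the history can barely detect the planting.

\begin{lemma}\label{lem:plant}
There is $\delta_0\in(0,1/8]$, depending only on $k$, with the following property. Run Plant for a fixed number of rounds with $\delta\le\delta_0$, and suppose that every $F_j$ is always nearly $q$-admissible. Let $P_j$ be the law of $Y_j$ given $\cF_j$. Then $\E D(P_j\|\mu_a)=o(n)$ in every round.
\end{lemma}

\begin{proof}
Along with the conclusion, we prove by induction on $j$ that
\begin{gather}
H(\sigma\mid\cF_j)\ge\sum_vH(q_v)-\E\sum_{e\in F_j}J_e-o(n),\label{eq:I1}\\
\E\sum_{u,v}\big(\E_{\cF_j}[\zeta^i_u(\sigma)\zeta^i_v(\sigma)]\big)^2=o(n^2)\quad\text{for every color }i.\label{eq:I2}
\end{gather}
Both hold for $j=0$. Assume that they hold for $j$, and write $\cF=\cF_j$ and $Y=Y_j$.

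Let $\tau$ be a copy of $\sigma$ that is independent of it given $(\cF,Y)$, and let $X=(\sigma,\tau)$. Apply Lemma~\ref{lem:pin} with $\ell\to\infty$ slowly, and put $\cK=(\cF,X_S)$. Then $\sum_{u,v}I(X_u;X_v\mid\cK)=o(n^2)$. For each of the $3k$ vectors
\[
z\in\{\zeta^i(\sigma),\ \zeta^i(\tau),\ \zeta^i(\sigma)\zeta^i(\tau):i\in[k]\},
\]
write $\bar z=\E_\cK z$. By Pinsker's inequality,
\begin{equation}\label{eq:cov}
\E\sum_{u,v}|\operatorname{Cov}_\cK(z_u,z_v)|=o(n^2).
\end{equation}
Since $X_S$ takes at most $k^{2\ell}$ values, $\E_\cF\|\bar z\|^2\le k^{2\ell}\|\E_\cF[zz^T]\|$. So if $\ell$ grows slowly enough, \eqref{eq:I2} gives
\begin{equation}\label{eq:means}
\E\|\bar z\|^2=o(n)\quad\text{for }z=\zeta^i(\sigma)\text{ and }z=\zeta^i(\tau).
\end{equation}
Let $R=\sum_i\E\|\E_\cK[\zeta^i(\sigma)\zeta^i(\tau)]\|^2$. We bound $I(\sigma;\tau\mid\cF)$ from both sides in terms of $R$.

\smallskip\noindent\textbf{The old edges.}
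Label each edge of $F_j$ by its color and round. Given $\sigma$ and the history, a matching $y$ is sampled with probability at most $(2\delta/n)^{|y|}$. So Lemma~\ref{lem:bethe} applies to $F_j$, $\cK$ and $X$. We have
\[
I(\sigma;\tau\mid\cF)=2H(\sigma\mid\cF)-H(X\mid\cF)\ge2H(\sigma\mid\cF)-H(X\mid\cK)-o(n).
\]
Bound the first term by \eqref{eq:I1} and the second by Lemma~\ref{lem:bethe}. Then apply Lemma~\ref{lem:local} to the law of $X$ given $\cK$, with $\alpha$ arbitrarily small. By \eqref{eq:means} we get
\begin{equation}\label{eq:lower}
I(\sigma;\tau\mid\cF)\ge\tfrac\gamma2R-o(n).
\end{equation}

\smallskip\noindent\textbf{The new edges.}
Condition on $\cF$, and let $\pi$ be the law of $\sigma$. Let $\Lambda_\sigma$ be the density of $\mu_{aW(\sigma)}$ with respect to $\mu_a$, and let $Z=\E_\pi\Lambda_\sigma$ be the density of $P_j$. The triple $(\sigma,\tau,Y)$ has density $\Lambda_\sigma\Lambda_\tau/Z$ with respect to $\pi\otimes\pi\otimes\mu_a$. So $(\sigma,\tau)$ has density $g=\E_{\mu_a}[\Lambda_\sigma\Lambda_\tau/Z]$ with respect to $\pi\otimes\pi$, and the mean of $Z(Y)$ given $(\sigma,\tau)$ is $\E_{\mu_a}[\Lambda_\sigma\Lambda_\tau]/g$. Applying Jensen's inequality and averaging over $\cF$,
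\begin{equation}\label{eq:second}
I(\sigma;\tau\mid\cF)+\E D(P_j\|\mu_a)=\E\ln g+\E\ln Z(Y)
\le\E\ln\frac{\Xi(aW(\sigma)W(\tau))\,\Xi(a)}{\Xi(aW(\sigma))\,\Xi(aW(\tau))}.
\end{equation}

Let $p$ be the vector given by Lemma~\ref{lem:matching}(b), which is determined by $\cF$. Let $a'$ be $aW(\sigma)$, $aW(\tau)$ or $aW(\sigma)W(\tau)$. After summing over colors, $a'-a$ is a signed sum of matrices $(a^i_{uv}z_uz_v)_{u,v}$, and the vectors $z=\zeta^i(\sigma)\zeta^i(\tau)$ occur only in the third case. Put $y=pz$ and $\bar y=p\bar z$. The entries of $a^i$ are at most $\delta/n$, so $\|a^i\|\le\delta$, and \eqref{eq:cov} gives $\E\|a^i(y-\bar y)\|^2=o(n)$. Hence
\[
\E\|a^iy\|^2\le\delta^2\,\E\|\bar z\|^2+o(n),\qquad\E|y^Ta^iy|\le\delta\,\E\|\bar z\|^2+o(n).
\]
By Lemma~\ref{lem:matching}(b) and \eqref{eq:means}, there is $C_k$ depending only on $k$ such that
\begin{equation}\label{eq:Xi}
\E\Big|\ln\frac{\Xi(aW(\sigma))}{\Xi(a)}\Big|=o(n),\qquad
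\E\Big|\ln\frac{\Xi(aW(\sigma)W(\tau))}{\Xi(a)}\Big|\le C_k\delta R+o(n),
\end{equation}
and the first estimate also holds for $\tau$. Choose $\delta_0$ with $C_k\delta_0\le\gamma/4$. Then \eqref{eq:lower}, \eqref{eq:second} and \eqref{eq:Xi} give $R=o(n)$ and $\E D(P_j\|\mu_a)=o(n)$.

\smallskip\noindent\textbf{Completing the induction.}
For $j+1$, the left side of \eqref{eq:I2} equals $\E(\sum_v\zeta^i_v(\sigma)\zeta^i_v(\tau))^2$. By \eqref{eq:cov} this is at most $nR+o(n^2)=o(n^2)$. In particular, $\E\|\E_{\cF_{j+1}}\zeta^i(\sigma)\|^2=o(n)$. Now use \eqref{eq:Xi}, and apply \eqref{eq:lnW} given $\cF_{j+1}$ to the edges of the matching $Y$:
\[
I(\sigma;Y\mid\cF)\le\E\ln\Lambda_\sigma(Y)=\E\sum_{e\in Y}\ln W_e(\sigma)+o(n)=\E\sum_{e\in Y}J_e+o(n).
\]
The left side is $H(\sigma\mid\cF_j)-H(\sigma\mid\cF_{j+1})$, so \eqref{eq:I1} holds for $j+1$.
\end{proof}

\subsection{Following the Adversary}

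\begin{proof}[Proof of Theorem~\ref{thm:almost}]
For a profile $q$ and $n\le m\le dn$, let $\cB\subseteq\Omega^m$ be the set of sequences that form a simple graph which is $q$-admissible but not $(q,\epsilon)$-colorable. We claim that for every $A>0$ and all large $n$, uniformly in $q$ and $m$,
\begin{equation}\label{eq:count}
|\cB|\le e^{-Am}|\Omega|^m .
\end{equation}
The theorem follows from this. Indeed, w.h.p.\ $\Gnp$ has at most $dn$ edges, and the probability that it contains one of these graphs is at most
\[
|\cQ|^n\sum_{m\ge n}e^{-Am}\frac{(|\Omega|d/n)^m}{m!}\le|\cQ|^ne^{-An+kdn/2},
\]
which tends to zero if $A$ is large.

Suppose that \eqref{eq:count} fails for infinitely many $n$. We choose constants in the following order: $\alpha$ small, $K$ large, $t$ small, and an integer $L$ large.

Let $(e_1,\dots,e_m)$ be uniform in $\cB$, and let $\kappa_s=\ln|\Omega|-H(e_{s+1}\mid e_1,\dots,e_s)$. The sequence of edges is exchangeable, so $\kappa_s$ is nonnegative and nondecreasing. Since $\sum_s\kappa_s\le Am$, we have $\kappa_s\le A/\alpha$ for $s\le(1-\alpha)m$.

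Let $M=\lfloor m/L\rfloor$, and consider the blocks $E_j=(e_{jM+1},\dots,e_{(j+1)M})$ for $0\le j<\lfloor(1-\alpha)L\rfloor$. Given the earlier blocks, let $\beta_j$ be the law of $E_j$ and let $f_j$ be the common law of its entries. By the chain rule,
\begin{equation}\label{eq:blocks}
\sum_j\E D(\beta_j\|f_j^{\otimes M})\le\sum_jM(\kappa_{(j+1)M}-\kappa_{jM})\le\frac{MA}\alpha .
\end{equation}
Call $e\in\Omega$ \emph{heavy} in round $j$ if $f_j(e)>K/|\Omega|$. The relative entropy of $f_j$ with respect to the uniform law has mean $\kappa_{jM}$, and it is at least $f_j(\text{heavy})\ln K-1$. So the expected number of heavy entries of $E_j$ is at most $M(A/\alpha+1)/\ln K$.

We now generate the blocks inside Plant, with $E_j$ as the further data of round $j$. Call a vertex \emph{spoiled} in round $j$ if it lies on an edge of $Y_l\setminus E_l$ for some $l<j$. Let $\Omega_j$ be the set of colored edges that are not heavy and have no spoiled endpoint. Use the activities
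\[
a_e=Mf_j(e)\,\mathbf 1[e\in\Omega_j].
\]
These are allowed with $\delta=3dK/L$, which is at most $\delta_0$ for large $L$. Given $\cF_j$, take a coupling of $P_j$ and $\beta_j$ that minimizes the mean of $|Y_j\triangle(E_j\cap\Omega_j)|$. After $Y_j$ is sampled, use fresh randomness to sample $E_j$ from its conditional law in this coupling. Then $E_j$ has law $\beta_j$ given $\cF_j$. After the last round we sample the remaining entries from their conditional law, and obtain a uniform member of $\cB$.

The edges of the sets $Y_l\setminus E_l$ form a matching, because spoiled vertices receive no later planted edges. The other planted edges form a subgraph of a member of $\cB$. So each $F_j$ is nearly $q$-admissible, and Lemma~\ref{lem:plant} applies.

Let $\nu_j$ be the law of the Poisson process on $\Omega$ with intensities $a_e$. By Lemmas~\ref{lem:plant} and~\ref{lem:matching}(a),
\[
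\E D(P_j\|\nu_j)=\E\Big[D(P_j\|\mu_a)+\sum_ea_e-\ln\Xi(a)\Big]\le2\delta M+o(n).
\]
Also, $\nu_j$ is within distance $\sqrt M$ of the law of $M$ independent samples from $f_j$ restricted to $\Omega_j$. Apply Lemma~\ref{lem:transport} to $(P_j,\nu_j)$ and to $(\beta_j,f_j^{\otimes M})$. The triangle inequality and \eqref{eq:blocks} give
\begin{equation}\label{eq:close}
\sum_j\E|Y_j\triangle(E_j\cap\Omega_j)|\le\Big(6t+\frac{A}{\alpha Lt}+\frac{2\delta}t\Big)m+o(n).
\end{equation}

Suppose that $\sigma$ violates $e_s$. Then $e_s$ lies in no $Y_j$. So it comes after the last block, or is heavy in its round, or lies in $(E_j\cap\Omega_j)\setminus Y_j$, or has a spoiled endpoint. Hence the violated edges are met by a vertex set whose expected size is at most
\[
\Big(\alpha+\frac1L+\frac{A/\alpha+1}{\ln K}\Big)m+L
\]
plus twice the right side of \eqref{eq:close}. With the constants chosen in the stated order, this total is less than $\epsilon n$. So some member of $\cB$ is $(q,\epsilon)$-colorable, which is a contradiction.
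\end{proof}

\section{Locating the Threshold}

\subsection{The Subcritical Regime}\label{sec:sub}

We now prove Theorem~\ref{thm:main}(a). By monotonicity we may assume that $d=d_k-125k$. A \emph{ban} is a pair $(v,i)\in V\times[k]$, and a coloring \emph{obeys} it unless it gives $v$ the color $i$. Let $V_+$ be the set of vertices of $G\sim\Gnp$ with degree greater than $2d$.

\begin{lemma}\label{lem:typical}
For every fixed $\epsilon>0$, w.h.p.\ $G$ has the following properties.
\begin{enumerate}[label=\alph*.]
\item The average degree is within $1$ of $d$, and the degrees in $V_+$ sum to at most $d^{-7}n$.
\item Every nonempty set $S$ of at most $d^{-5}n$ vertices spans fewer than $4|S|/3$ edges.
\item Let $c$ be any edge coloring, and let $P$ be any set of bans that involves at most $d^{-4}n$ vertices and has at most two bans at each. Then there is a set $B$ with $|B|\le\epsilon n$ such that $G-V_+-B$ has a coloring that is adapted to $c$ and obeys $P$.
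\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the law of large numbers and the Poisson tail bound. For (b), the expected number of offending sets of size $s$ is at most $[e(3ed/8)^{4/3}(s/n)^{1/3}]^s$, and the sum of these terms over $1\le s\le d^{-5}n$ is $o(1)$.

For (c), let $G'$ be obtained by deleting the edges at $V_+$, and let $A'$ be its adjacency matrix. We find a profile $q$, over a set $\cQ$ depending only on $k$, such that $(G',c)$ is $q$-admissible and $q_v(i)=0$ for all $(v,i)\in P$. Theorem~\ref{thm:almost} then gives (c). The implied constants in the rest of this proof are absolute.

We use Theorem 1.1 of Le, Levina and Vershynin \cite{LLV} in the following form. W.h.p., if deleting the edges at some set of at most $10n/d$ vertices leaves maximum degree at most $2d$, then the resulting adjacency matrix is within $\mathcal O(\sqrt d)$ in operator norm of the expected adjacency matrix of $\Gnp$. So $\|A'-d\,xx^T\|=\mathcal O(\sqrt d)$, where $x=\mathbf1/\sqrt n$.

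Write $\Gamma_0=\Gamma(1/k)=2(k-1)\ln k$. Obtain $A''$ from $A'$ by adding $6\Gamma_0$ to the diagonal entry of each vertex with a ban. Then $N=A''-d\,xx^T$ satisfies $\|N\|=\mathcal O(k\ln k)$ and $x^TNx\le2$. If $y$ is a unit vector whose component orthogonal to $x$ has norm $s$, then
\[
y^TA''y\le d+2+2\|N\|s-(d-\|N\|)s^2\le d+\mathcal O(\ln k).
\]
So the nonnegative matrix $A''$ has spectral radius less than $d+k$. The vector $w=\sum_{j\ge0}(A''/(d+k))^j\mathbf1$ is therefore positive and satisfies $A''w\le(d+k)w$.

Fix a vertex $v$ and put
\[
\ell_i=\frac1{1-\gamma}\Big(1+\Big\lceil\sum_{uv\in G':\,c(uv)=i}\frac{w_u}{w_v}+3\Gamma_0\mathbf1[(v,i)\in P]\Big\rceil\Big).
\]
Since $\gamma d_k\le120k$, we have $\sum_i\ell_i\le(d+3k)/(1-\gamma)\le k\Gamma_0$. In particular, $(\ell_i)$ lies in a finite set depending only on $k$. Let $\Gamma_1=-\Gamma'(1/k)=2k^2(\ln k+1-1/k)$ and
\[
a_i=\max\Big\{0,\ \frac1k+\frac{\Gamma_0-\ell_i}{\Gamma_1}\Big\}.
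\]
Then $\sum_ia_i\ge1$ and $a_i\le2/k$. Moreover $a_i=0$ if $\ell_i\ge3\Gamma_0$, and so for every banned color. The function $\Gamma$ is convex and decreasing, being a product of two positive convex decreasing functions. Comparing it with its tangent at $1/k$ gives $\Gamma(a_i)\ge\ell_i$. Thus $q_v(i)=a_i/\sum_ja_j$ has the required properties.
\end{proof}

It remains to color the vertices that Lemma~\ref{lem:typical}(c) leaves out. We measure the flexibility of an instance by its chance of surviving random bans. Testing a solution set against random restrictions goes back at least to Friedgut \cite{Friedgut}.

Let $\theta>0$ be a small constant, and let $\Pi$ contain each of the $kn$ bans independently with probability $\theta$. For an edge-colored graph $F$ on a subset of $V$ and a set $P$ of bans, define
\[
\Phi(F,P)=-\ln\P[F\text{ has an adapted coloring that obeys }P\cup\Pi].
\]
Bans at vertices outside $F$ have no effect. Deleting vertices from $F$ does not increase $\Phi$.

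\begin{lemma}\label{lem:expensive}
If $\Phi(F,P)<\infty$, then at most $4\Phi(F,P)/\theta$ bans $b$ satisfy $\Phi(F,P\cup\{b\})>\Phi(F,P)+1$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in the definition of $\Phi(F,P)$. Since $\P[\mathcal E\mid b\in\Pi]=e^{-\Phi(F,P\cup\{b\})}$, each such ban has $\P[b\in\Pi\mid\mathcal E]<\theta/e$. The law of $\Pi$ given $\mathcal E$ has relative entropy $\Phi(F,P)$ with respect to the law of $\Pi$. The latter is a product measure, so this relative entropy is at least the sum of those of the coordinates. Each such ban contributes at least $\kl(\theta/e\|\theta)\ge(1-2/e)\theta\ge\theta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\theta$ small in terms of $k$, and then $\epsilon$ small in terms of $k$ and $\theta$. Put $t=\lceil d^{-6}n\rceil$ and $h=2k^2\theta^2n$. Suppose that $G$ has the properties in Lemma~\ref{lem:typical} and that $c$ has no adapted coloring. We show that there are few such graphs.

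We build an adapted coloring $\phi$ of a growing vertex set $T$. It \emph{imposes} the ban $(v,i)$ if $v\notin T$ and $\phi_u=c(uv)=i$ for some $u\in T$. An uncolored vertex is \emph{crowded} if two different bans are imposed on it. We also keep a set $P$ of \emph{accepted} bans, all of which are imposed. When a vertex is colored, its bans are dropped from $P$.

\begin{process}[Clear$(B)$]
While the set $Z$ of uncolored vertices that are crowded or lie in $B$ is nonempty:
\begin{enumerate}
\item Let $v$ be the least vertex of $Z$ with at most two neighbors in $Z$.
\item Give $v$ the least color that obeys the bans imposed on $v$ and does not appear on an edge from $v$ to $Z$.
\end{enumerate}
\end{process}

\begin{process}[Repair]
Start with $T=\emptyset$ and run Clear$(V_+)$.
\begin{enumerate}
\item (Reset.) Let $P$ be the set of all imposed bans. Choose $B$ with $|B|\le\epsilon n$ and $\Phi(G-T-B,P)\le h$. Run Clear$(B)$.
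\item If $\Phi(G-T,P)>2h$, go to step 1. Otherwise let $(v,i)$ be the least imposed ban that is not in $P$.
\item If adding $(v,i)$ to $P$ increases $\Phi(G-T,P)$ by at most $2d+1$, add it and go to step 2.
\item Otherwise call $v$ stuck. Let $j<j'$ be the two least colors other than $i$, and give $v$ the color $j$. If $t$ vertices are now stuck, stop. If not, run Clear$(\emptyset)$ and go to step 2.
\end{enumerate}
\end{process}

\noindent\textbf{The process is well defined.}
We check the following facts by induction on time. Clear imposes no new ban on a vertex of $Z$, and no vertex is crowded at the start of any step of Repair. So no vertex ever has more than two imposed bans, and Clear excludes at most four colors. Step 3 accepts at most one ban at each vertex, and between resets it is the only step that increases $\Phi(G-T,P)$. So there are at most $R=1+(2d+1)n/h$ resets. The constant $R$ does not depend on $\epsilon$, so we may assume that $V_+$ and the sets $B$ have at most $t$ vertices in total.

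Together with the stuck vertices, this accounts for at most $2t$ vertices. Fewer than $4t$ other vertices ever become crowded. Otherwise, adding the first $4t$ of them would give a set of at most $6t$ vertices spanning at least $8t$ edges, contrary to Lemma~\ref{lem:typical}(b). Hence $|T\cup Z|\le6t$, and the same property provides the vertex $v$ in Clear. It also follows that bans are imposed on at most $d^{-7}n+12dt\le d^{-4}n/2$ vertices.

Next consider a reset. With probability at least $\frac12e^{-k^2\theta^2n}$, the set $\Pi$ has at most one ban at each vertex and at most $2k\theta n\le d^{-4}n/2$ bans in total. For each such $\Pi$, Lemma~\ref{lem:typical}(c) applies to $P\cup\Pi$ and gives a set $B$. For small $\epsilon$ there are at most $\frac12e^{k^2\theta^2n}$ possible sets $B$. So one of them works with probability at least $e^{-h}$, as step 1 requires.

Finally, the ban in step 2 exists. Otherwise, as $\Phi(G-T,P)$ is finite, $G-T$ would have an adapted coloring that obeys all imposed bans. Together with $\phi$, this would be an adapted coloring of $G$. Thus Repair runs until $t$ vertices are stuck.

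\smallskip\noindent\textbf{Every stuck vertex has a predictable edge.}
Consider the moment just before a stuck vertex $v$ is colored, and write $F=G-T$. Note that $P$ has no ban at $v$. Let $x_1<\dots<x_s$ be the neighbors of $v$ in $F$ along edges of color $j'$, so that $s\le2d$. Put $P_l=P\cup\{(x_1,j'),\dots,(x_l,j')\}$. An adapted coloring of $F-v$ that obeys $P_s\cup\Pi$ extends to $F$ by giving $v$ the color $j'$, provided that $(v,j')\notin\Pi$. This last event is independent of the bans at other vertices, so
\[
\Phi(F-v,P_s)+1\ge\Phi(F,P\cup\{(v,i)\})>\Phi(F,P)+2d+1\ge\Phi(F-v,P_0)+2d+1 .
\]
Hence there is a first $l$ with $\Phi(F-v,P_l)>\Phi(F-v,P_{l-1})+1$. Call $vx_l$ the \emph{witness} of $v$. We have $\Phi(F-v,P_{l-1})\le2h+2d$. By Lemma~\ref{lem:expensive}, $x_l$ lies in a set of at most $17k^2\theta n$ vertices that is determined by the edge-colored graph $F-v$ and by $P_{l-1}$. The $t$ witnesses are distinct, since each joins its stuck vertex to a vertex that is still uncolored.

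\smallskip\noindent\textbf{Encoding the graph.}
Let $G^*$ be $G$ without the witnesses. Along with $G^*$, record the following data:
\begin{itemize}
\item the edge colors of $G^*$, the set $V_+$ and the set of stuck vertices (at most $k^{dn}4^n$ choices);
\item the sets $B$ and the times of the resets (at most $e^n$ choices, for small $\epsilon$);
\item the index $l$ of each witness (at most $(2d)^t$ choices).
\end{itemize}
A witness never imposes a ban, because $j'\ne j$. It never joins two vertices of $Z$, because a stuck vertex never lies in $Z$. Also, step 2 examines each vertex at most once. So from $G^*$ and the data we can replay Repair without evaluating $\Phi$. This recovers the order of the stuck vertices and, for each of them, the set $T$, the color $j'$ and the set $P_{l-1}$.

Now restore the witnesses in reverse order. When we reach $v$, the edge-colored graph $G-T-v$ is known, since it contains only witnesses of later stuck vertices. So there are at most $17k^2\theta n$ choices for the witness of $v$.

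With $p=d/n$, the probability of $G$ is that of $G^*$ multiplied by $(p/(1-p))^t\le(2d/n)^t$. Summing over $G^*$, the total probability of the graphs $G$ under consideration is at most
\[
k^{dn}(4e)^n\,(68k^2d^2\theta)^t .
\]
Since $t\ge d^{-6}n$, this tends to zero if $\theta$ is small enough in terms of $k$.
\end{proof}

\subsection{The Supercritical Regime}\label{sec:super}

We use the following theorem to show that a typical graph has about as many balanced edge colorings as an average one.

\begin{theorem}[Schrijver \cite{Schrijver}]\label{thm:schrijver}
Every $k$-regular bipartite multigraph with $N$ vertices on each side has at least $(k!^2/k^k)^N$ proper edge colorings with colors $[k]$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $d=d_k+20k$. Let $\lambda=(d-1)/2$, $N=\lfloor\lambda n/k\rfloor$ and $m=kN$. Form a multigraph from $m$ independent uniform ordered pairs of vertices. It is simple with probability bounded away from zero, and in that case it is a uniform graph with $m$ edges. Such a graph can be coupled to lie inside $\Gnp$ w.h.p. So it suffices to show that w.h.p.\ the multigraph has an edge coloring with no adapted vertex coloring.

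Let $d_v^+$ and $d_v^-$ count the pairs in which $v$ comes first and second, and put $x_v^\pm=\max\{d_v^\pm-2k,0\}$. These degrees are asymptotically independent Poisson variables of mean $\lambda$. Let $X$ be such a variable and let $\mu=\lambda-2k$. The inequality $\sqrt{\max\{u,0\}}\ge(3u-u^2)/2$, with $u=(X-2k)/\mu$, gives $\E\sqrt{\max\{X-2k,0\}}\ge\sqrt\mu\,(1-\lambda/(2\mu^2))$. The square of this is at least $\mu-2$. By the law of large numbers, w.h.p.
\begin{equation}\label{eq:degrees}
\sum_v\sqrt{x_v^+x_v^-}\ge(\lambda-3k)n .
\end{equation}

Condition on degrees that satisfy \eqref{eq:degrees}. The multigraph is then given by a uniform bijection between $m$ outgoing and $m$ incoming half-edges. List the outgoing half-edges in the order of their vertices and cut the list into $N$ blocks of size $k$. Do the same for the incoming half-edges. A bijection defines a $k$-regular bipartite multigraph on the blocks. Call an edge coloring \emph{balanced} if it is proper on this multigraph.

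There are $k!^{2N}N!^k$ pairs consisting of a bijection and a balanced coloring. In a uniformly random pair, the color classes are independent uniform perfect matchings of the blocks. Let $\rho$ be the fraction of pairs that have an adapted vertex coloring. By Theorem~\ref{thm:schrijver}, the fraction of bijections for which every balanced coloring has an adapted vertex coloring is at most
\[
\frac{\rho\,k!^{2N}N!^k}{m!\,(k!^2/k^k)^N}=\rho\,\frac{k^mN!^k}{m!}\le\rho\,(m+1)^k .
\]
It remains to show that $\rho$ is exponentially small.

Fix $\sigma:V\to[k]$. Let $a_iN$ and $b_iN$ be the numbers of outgoing and incoming blocks that lie entirely at a single vertex of color $i$. If $\sigma$ is adapted, then the matching of color $i$ has no edge between these two sets of blocks. This is impossible if $a_i+b_i>1$. Otherwise, by Stirling's formula, it has probability
\[
\frac{(N-a_iN)!\,(N-b_iN)!}{N!\,(N-a_iN-b_iN)!}\le N^{\mathcal O(1)}e^{-NJ(a_i,b_i)} .
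\]
Put $g_i=\sqrt{a_ib_i}$. By \eqref{eq:J}, $J(a_i,b_i)\ge a_ib_i(1+\frac{a_i+b_i}2)\ge g_i^2+g_i^3$. A vertex $v$ contains at least $x_v^+/k$ whole outgoing blocks and at least $x_v^-/k$ whole incoming blocks. So the Cauchy--Schwarz inequality and \eqref{eq:degrees} give $\sum_ig_i\ge1-3k/\lambda$. By convexity,
\[
\sum_iJ(a_i,b_i)\ge\Big(1-\frac{9k}\lambda\Big)\frac{k+1}{k^2}.
\]
Summing over $\sigma$, we get
\[
\frac1n\ln\rho\le\ln k-(\lambda-9k)\frac{k+1}{k^3}+o(1).
\]
The constant on the right is negative, because $\lambda-9k>(k^2-k+1)\ln k$ and $(k^2-k+1)(k+1)>k^3$.
\end{proof}

\begin{thebibliography}{CKPZ18}

\bibitem[AM21]{AM} J. Aliaj and M. Molloy. Adaptable and conflict colouring multigraphs with no cycles of length three or four. arXiv:2107.04253, 2021.

\bibitem[AN05]{AN} D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. \emph{Ann. of Math.} 162, 2005.

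\bibitem[AP04]{AP} D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 2004.

\bibitem[Bow10]{Bowen} L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. \emph{Groups Geom. Dyn.} 4, 2010.

\bibitem[BS18]{BS} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms} 53, 2018.

\bibitem[CKPZ18]{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333, 2018.

\bibitem[CV16]{CV} A. Coja-Oghlan and D. Vilenchik. The chromatic number of random graphs for most average degrees. \emph{Int. Math. Res. Not.}, 2016.

\bibitem[CZ10]{CZ} M. Castellana and L. Zdeborov\'a. Adversarial satisfiability problem. arXiv:1011.1273, 2010.

\bibitem[Fri99]{Friedgut} E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.} 12, 1999.

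\bibitem[HL72]{HL} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 1972.

\bibitem[HZ08]{HZ} P. Hell and X. Zhu. On the adaptable chromatic number of graphs. \emph{European J. Combin.} 29, 2008.

\bibitem[LLV17]{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.

\bibitem[Mar86]{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem[Mol17]{Molloy} M. Molloy. The adaptable chromatic number and the chromatic number. \emph{J. Graph Theory} 84, 2017.

\bibitem[Mon08]{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19, 2008.

\bibitem[Mos09]{Moser} R. A. Moser. A constructive proof of the Lov\'asz local lemma. In \emph{Proc. STOC}, 2009.

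\bibitem[MT12]{MT} M. Molloy and G. Thron. An asymptotically tight bound on the adaptable chromatic number. \emph{J. Graph Theory} 71, 2012.

\bibitem[RT12]{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem[Sch98]{Schrijver} A. Schrijver. Counting 1-factors in regular bipartite graphs. \emph{J. Combin. Theory Ser. B} 72, 1998.

\bibitem[Sno26]{Snow} T. Snow. On the critical window for adaptable 2-colorability. arXiv:2609.12214, 2026.

\bibitem[WZ26]{WZ} L. Wang and J. Zeng. The choice number of random graphs. arXiv:2610.35003, 2026.

\end{thebibliography}

\appendix

\section{The Entropy Cost of Correlation}\label{app:local}

Here we prove Lemma~\ref{lem:local}. Write $r=2/k$. For a vertex $v$ and a color $i$ with $a=q_v(i)>0$, define
\[
x_{v,i}=\frac{1-a}{a}\,\E[\zeta^i_v(\sigma)\zeta^i_v(\tau)],\qquad
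\omega_{v,i}=a\,|x_{v,i}|\Big(1+\frac a2+4r(1-x_{v,i})+10r^2\Big).
\]
If $a=0$, put $\omega_{v,i}=0$. Call $v$ \emph{exact} if both $\sigma_v$ and $\tau_v$ have law $q_v$. In that case, for $a>0$, we have $x_{v,i}=\E[\zeta^i_v(\tau)\mid\sigma_v=i]\in[-2r,1]$. We first prove one inequality for edges and one for vertices, both under the assumption of exactness.

\begin{lemma}\label{lem:edge}
Let $e=uv$ have color $i$, and suppose that neither $\sigma$ nor $\tau$ ever violates it. If $u$ and $v$ are exact, then $2J_e-I(X_u;X_v)\le\omega_{u,i}\,\omega_{v,i}$.
\end{lemma}

\begin{proof}
Write $a=q_u(i)$ and $b=q_v(i)$. If $ab=0$ then $J_e=0$ and the claim is trivial, so assume that $ab>0$. Write $x=x_{u,i}$, $y=x_{v,i}$, $W=W_e(\sigma)$ and $W'=W_e(\tau)$. By \eqref{eq:lnW}, $\E\ln W=\E\ln W'=J_e$. Let $\E_\otimes$ denote expectation when $X_u$ and $X_v$ are made independent, so that $\E_\otimes W=\E_\otimes W'=1$.

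Taking $g=WW'$ in \eqref{eq:DV} gives
\[
2J_e-I(X_u;X_v)\le\ln\E_\otimes[WW']\le\frac{ab\,xy}{(1-a)(1-b)}\le ab\,|xy|\,(1+a+b+r).
\]
If $\min\{x,y\}\le1/2$, then $4r(2-x-y)\ge2r\ge r+(a+b)/2$, and the claim follows.

Now suppose that $x,y\ge1/2$. Taking $g=\sqrt{WW'}$ in \eqref{eq:DV} gives
\[
I(X_u;X_v)\ge J_e+1-\E_\otimes\sqrt{WW'}=J_e+\tfrac12\E_\otimes(\sqrt W-\sqrt{W'})^2\ge J_e+ab(1-xy).
\]
In the last step we used $(\sqrt W-\sqrt{W'})^2\ge W'\mathbf1[W=0]+W\mathbf1[W'=0]$, where each term on the right has mean $ab(1-xy)$. By \eqref{eq:J}, $J_e\le ab(1+\frac{a+b}2+5r^2)$. Since $1-xy\le2-x-y$ and $xy\ge1/4$, we conclude that
\begin{align*}
2J_e-I(X_u;X_v)&\le ab\Big(xy+\frac{a+b}2+5r^2\Big)\\
&\le ab\,xy\Big(1+\frac{a+b}2+4r(2-x-y)+20r^2\Big)\le\omega_{u,i}\,\omega_{v,i}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:vertex}
If $v$ is exact, then
\[
\frac{1-\gamma}2\sum_{i:\,q_v(i)>0}\Gamma(q_v(i))\,\omega_{v,i}^2+\frac\gamma2\sum_i\big(\E[\zeta^i_v(\sigma)\zeta^i_v(\tau)]\big)^2\le2H(q_v)-H(X_v).
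\]
\end{lemma}

\begin{proof}
Fix $i$ with $a=q_v(i)>0$. Write $x=x_{v,i}$, $z=1-x$, $\lambda=\ln(1/a)\ge\ln(k/2)$, and $s=\P[\tau_v=i\mid\sigma_v=i]=a+(1-a)x$. We claim that
\begin{equation}\label{eq:kl}
\kl(s\|a)\ge(\lambda-12r)\,x^2(1+9rz).
\end{equation}

First suppose that $x<1/2$. Note that $a\le1/(4\lambda)$. If $s\le1/(4\lambda)$, then $\kl(s\|a)\ge(s-a)^2/(2\max\{s,a\})\ge2\lambda(1-a)^2x^2$. If $s>1/(4\lambda)$, then $s\ge x\ge2x^2$ and $\kl(s\|a)\ge s\ln(s/(ea))\ge s(\lambda-\ln(4e\lambda))$. In both cases $\kl(s\|a)\ge\frac32\lambda x^2$, which implies \eqref{eq:kl}.

Now suppose that $x\ge1/2$. Since $s\ge x$, the binary entropy of $s$ is at most $z\ln(e/z)$. So $\kl(s\|a)\ge x\lambda-z\ln(e/z)$, and with $\lambda'=\lambda(1-z)(1-9r)$ we get
\[
\kl(s\|a)-\lambda x^2(1+9rz)\ge z\lambda'-z\ln(e/z).
\]
If $z\ge1/\lambda$, the right side is nonnegative, because $\ln(e\lambda)\le\lambda/3\le\lambda'$. If $z<1/\lambda$, it is at least $-e^{-\lambda'}\ge-e\,r^{1-9r}\ge-3r$. As $x^2\ge1/4$, this proves \eqref{eq:kl}.

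Since $(1-a)(1+a/2)^2\le1$, we have $\frac12\Gamma(a)\omega_{v,i}^2\le a\lambda x^2(1+9rz)(1+21r^2)$. Also $12r/\lambda\le25/(k\ln k)$. So \eqref{eq:kl} and the definition of $\gamma$ give
\[
\frac{1-\gamma}2\,\Gamma(a)\,\omega_{v,i}^2\le\Big(1-\frac\gamma2\Big)a\kl(s\|a),\qquad
\Big(\frac{ax}{1-a}\Big)^2\le ax^2\le a\kl(s\|a).
\]
Finally, by data processing, the sum of $a\kl(s\|a)$ over the colors is at most $I(\sigma_v;\tau_v)=2H(q_v)-H(X_v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\eta_v=\sum_i[(\E\zeta^i_v(\sigma))^2+(\E\zeta^i_v(\tau))^2]$, which vanishes precisely when $v$ is exact. Both sides of Lemmas~\ref{lem:edge} and~\ref{lem:vertex} are continuous functions of the laws of $(X_u,X_v)$ and $X_v$ respectively. These laws range over compact sets, and $\cQ$ is finite. So for every $\alpha'>0$ there is $C'$ such that the two lemmas hold without exactness, with additive errors $\alpha'+C'(\eta_u+\eta_v)$ and $\alpha'+C'\eta_v$.

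For an edge of the admissible part of $F$, use
\[
\omega_{u,i}\,\omega_{v,i}\le\frac12\frac{w_u}{w_v}\omega_{v,i}^2+\frac12\frac{w_v}{w_u}\omega_{u,i}^2 .
\]
For an edge of the matching, use the same bound with both ratios replaced by $1$. By Definition~\ref{def:adm}, the total coefficient of $\omega_{v,i}^2$ is at most $\frac12(1-\gamma)\Gamma(q_v(i))$. Now sum Lemma~\ref{lem:edge} over the edges and Lemma~\ref{lem:vertex} over the vertices, with $\alpha'=\alpha/(L+1)$.
\end{proof}

\section{Transportation and Matching Estimates}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
By Kantorovich duality, it suffices to bound $\E_\mu f-\E_\nu f$ for functions $f$ that change by at most $1$ when a point is added. Let $N$ be the number of points under $\nu$, and let $\lambda=\E N\le M$. Let $g(j)$ be the mean of $f$ on $j$ independent points, so that $g$ is $1$-Lipschitz. Put $g_0=g(\lfloor\lambda\rfloor)$. Given $N$, the bounded differences inequality shows that $e^{t(f-g(N))}$ has mean at most $e^{Nt^2/2}$. Hence
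\[
\E_\nu e^{t(f-g_0)}\le e^t\,\E e^{t|N-\lambda|+Nt^2/2}\le2e^{1+3Mt^2},
\]
where in the Poisson case we used $e^{\pm t+t^2/2}-1\mp t\le3t^2$. Now apply \eqref{eq:DV} to $e^{t(f-g_0)}$, and note that $|\E_\nu f-g_0|\le\sqrt M+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
For $S\subseteq V$, let $\Xi_S$ be the sum restricted to matchings inside $S$. For $u\in S$ put $p^S_u=\Xi_{S-u}/\Xi_S$. Considering the edge at $u$ gives
\[
p^S_u=\Big(1+\sum_{v\in S-u}a_{uv}\,p_v^{S-u}\Big)^{-1},\qquad
\frac{\partial\ln\Xi}{\partial a_{uv}}=p^V_u\,p^{V-u}_v .
\]
The derivative is at least $(1+\delta)^{-2}\ge1-2\delta$. Integrating from $0$ to $a$ proves (a).

For (b), let $p$ be the unique fixed point in $[0,1]^V$ of the contraction $p_u=(1+(ap)_u)^{-1}$. Let $\eta_j$ be the maximum of $|p^S_u-p_u|$ over $|V\setminus S|=j$ and $u\in S$, with $\eta_n=0$. The recursion gives $\eta_j\le\frac12(\eta_{j+1}+j/n)$, so $\eta_0,\eta_1=\mathcal O(1/n)$.

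Put $\Delta=a'-a$, and let $p(s)$ be the fixed point for $a+s\Delta$, where $0\le s\le1$. By the above,
\[
\frac{d}{ds}\ln\Xi(a+s\Delta)=\tfrac12\,p(s)^T\Delta\,p(s)+\mathcal O(1).
\]
The fixed point equations give $\|p(s)-p\|\le\frac12\|p(s)-p\|+\|\Delta p\|$, so $\|p(s)-p\|\le2\|\Delta p\|$. Since $\|\Delta\|\le\frac12$, it follows that $|p(s)^T\Delta p(s)-p^T\Delta p|\le6\|\Delta p\|^2$. Integrating over $s$ proves (b).
\end{proof}

\end{document}
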